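# The Limits of Stagewise Debiasing for Dynamic Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Automatic debiased machine learning for dynamic treatment effects is stagewise: each period has its own learner, and the learners exchange fitted values. We find the best rate that any such method can attain, in the worst case over function classes. We take a fixed horizon, bounded outcomes and strict positivity. The period $t$ Riesz representer and regression lie in finite classes of bounded functions, with size bounds $e^{n\alpha_t^2}$ and $e^{n\beta_t^2}$ between $n^4$ and $e^n$. The existing guarantee is $n^{-1/2}+\max_{t\le t'}\alpha_t\beta_{t'}$. We show that the optimal stagewise rate is $n^{-1/2}+\max_{t\le t'}\min(\alpha_t,\beta_{t'})^2$. It is attained by exchanging $O(n\log n)$ bits. It cannot be improved, even with unlimited computation, while the number of bits is at most the square root of the smallest size bound. If consecutive states have a bounded joint density relative to their marginals, an estimator that uses the classes jointly replaces all cross-period terms by the cube of the largest $\alpha_t$ or $\beta_t$. This exponent is sharp. Hence root-$n$ estimation can be possible and yet out of reach of every stagewise method within that budget.

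## 1 Introduction

Automatic debiasing has recently been carried from static causal parameters to nested ones, such as the mean outcome under a treatment sequence $\tau$:

$$\theta=\mathbb E[f_1(S_1)],\qquad f_t(S_t)=\mathbb E[f_{t+1}(S_{t+1})\mid S_t,T_t=\tau_t],\qquad f_{M+1}(S_{M+1})=Y.$$

Chernozhukov, Newey, Singh and Syrgkanis [5] fit the regressions $f_t$ backward in time and the Riesz representers $a_t$ forward in time, each over its own function class. Let $\alpha_t$ and $\beta_t$ measure the complexity of the classes for $a_t$ and $f_t$. In their Corollary 5, each representer inherits the errors of the earlier ones. The regressions do the same in reverse, and the mixed bias formula multiplies the two kinds of error. The resulting bound is

$$n^{-1/2}+\max_{t\le t'}\alpha_t\beta_{t'}.\tag{1}$$

Root-$n$ inference thus calls for a condition on every pair of periods. We ask which of these conditions are needed.

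In the static regime, product rates are optimal when only the accuracy of the nuisance estimates is known [1, 12]. With access to the function classes one can do better, and the simpler class can govern the rate [3, 8, 11]. There is also evidence of computational barriers for linear functionals in sparse regression [18]. In the dynamic regime, sequentially doubly robust estimators [4, 13, 16] avoid cross-period products by modelling every propensity score, which automatic debiasing is designed not to do. None of these results determines the limits of the recursive architecture of [5].

Our approach is to treat that architecture as a communication protocol. Each period's learner sees all the data and its own two classes, and learns about the other classes only through messages. Put

$$\Delta=\max_{t\le t'}\min(\alpha_t,\beta_{t'}),\quad \Delta_0=\max_t\min(\alpha_t,\beta_t),\quad \Delta_1=\max_{t<M}\min(\alpha_t,\beta_{t+1}),$$

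and let $\delta$ and $\delta_{\min}$ be the largest and smallest of the $2M$ numbers $\alpha_t,\beta_t$. For a fixed horizon, strict positivity and correctly specified finite classes of bounded functions, we prove three results.

1. The optimal stagewise rate is $n^{-1/2}+\Delta^2$, for every budget between $Cn\log n$ and $\exp(n\delta_{\min}^2/2)$ bits (Theorem 5). Each product in (1) improves to a squared minimum, but no pair of periods can be dropped.
2. With bounded transition densities, the unrestricted rate lies between $n^{-1/2}+\Delta_0^2+\Delta_1^3$ and $n^{-1/2}+\Delta_0^2+\delta^3$ (Theorem 7).
3. Suppose in addition that each period has one class of complexity $n^{-1/4}$ and one of complexity $n^{-1/6}$. Root-$n$ estimation is then possible in all $2^M$ arrangements. Stagewise methods within the above budget achieve it in exactly $M+1$ (Corollary 8).

The lower bounds use no complexity conjecture. They concern methods that must work for all classes of the given sizes, so they do not constrain a method tailored to one known family. Our upper bounds enumerate the classes, and we make no claim about their running time.

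## 2 Dynamic Treatment Regime and Stagewise Estimators

We observe $n$ independent copies of $Z=(S_1,T_1,\dots,S_M,T_M,Y)$, where $M\ge2$, treatments are discrete and the state spaces are infinite standard Borel spaces. Under Assumptions 1–3 of [5], $\theta$ is the counterfactual mean of $Y$. Write $D_t=1\{T_t=\tau_t\}$, and set $D_0=a_0=1$, $S_{M+1}=Y$ and $f_{M+1}(y)=y$. Define

$$\langle g,h\rangle_t=\mathbb E[D_t\,g(S_t)h(S_t)],\qquad K_t(g,h)=\mathbb E[D_t\,g(S_t)h(S_{t+1})].$$

The first form is the inner product of $L^2(\mu_t)$, where $\mu_t=\Pr(S_t\in\cdot\,,D_t=1)$. We write $\|\cdot\|$ for its norm. The recursive Riesz representer of [5] has the form $D_ta_t(S_t)$, and for $1\le t\le M$ and bounded $g$,

$$\langle g,f_t\rangle_t=K_t(g,f_{t+1}),\qquad \langle a_t,g\rangle_t=K_{t-1}(a_{t-1},g).\tag{2}$$

Fix a known constant $B\ge3$ and known radii $\alpha_t,\beta_t\in[2\sqrt{\log n/n},\,1]$.

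**ASSUMPTION 1 (Boundedness and Strict Positivity).** $|Y|\le B$, and $\pi_t:=\Pr(D_t=1\mid S_t)\ge1/B$ for all $t$.

**ASSUMPTION 2 (Correct Specification).** $a_t\in\mathcal A_t$ and $f_t\in\mathcal F_t$, where the classes consist of functions bounded by $B$, $\log|\mathcal A_t|\le n\alpha_t^2$ and $\log|\mathcal F_t|\le n\beta_t^2$.

**ASSUMPTION 3 (Bounded Transitions).** For $1\le t<M$, the law of $(S_t,S_{t+1})$ has density at most $B$ with respect to the product of its marginals.

The radii play the role of the critical radii in [5]. Assumption 3 rules out, for instance, a state that stores an earlier continuous state. Only the upper bounds of Sections 6 and 7 use it, while all our lower bounds satisfy it.

A *procedure* maps the data and the classes to an estimate $\hat\theta$. Its *error* is the infimum of those $e$ for which $\Pr(|\hat\theta-\theta|>e)\le1/4$ for all classes and laws obeying Assumptions 1–3.

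**Definition 1 (Stagewise procedure).** There are $M$ learners, and only learner $t$ is given $(\mathcal A_t,\mathcal F_t)$. The data and a random seed are public. The learners write at most $b$ bits in total on a public board. Public information determines who writes next, and each bit is an arbitrary measurable function of the public information and the writer's classes. The estimate is a function of the final public information.

Let $R_n$ be the infimum of the error over all procedures, and $R_n(b)$ the infimum over stagewise procedures. The algorithm of [5] is stagewise with $b=O(n\log n)$, once fitted values are rounded to multiples of $1/n$.

Throughout, $n$ is large, and constants depend only on $M$ and $B$. Our estimators split the sample into a constant number of equal folds. Every step uses a fresh fold, with empirical mean $\mathbb E_n$, and is analyzed conditionally on the earlier folds. Unless stated otherwise, bounds on estimates hold with probability $1-O(1/n)$.

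## 3 Estimation by Nested Loss Minimization

The debiased moment of [5] is

$$m(Z;f,a)=f_1(S_1)+\sum_{t=1}^MD_ta_t(S_t)\{f_{t+1}(S_{t+1})-f_t(S_t)\}.$$

For fixed bounded estimates, write $\tilde f_t=\hat f_t-f_t$ and $\tilde a_t=\hat a_t-a_t$, with $\tilde a_0=\tilde f_{M+1}=0$. Expanding and using (2) gives their mixed bias formula:

$$\mathbb E[m(Z;\hat f,\hat a)]-\theta=\sum_{t=1}^{M-1}K_t(\tilde a_t,\tilde f_{t+1})-\sum_{t=1}^M\langle\tilde a_t,\tilde f_t\rangle_t.\tag{3}$$

Positivity gives $\mathbb E[g(S_t)^2]\le B\|g\|^2$. The form $K_t$ is represented by the operators

$$K_th=\mathbb E[h(S_{t+1})\mid S_t,D_t=1],\qquad K_t^*g=\mathbb E[D_tg(S_t)\mid S_{t+1}]/\pi_{t+1},$$

both of which are bounded in $L^2$ and in $L^\infty$. These facts and (2) are unchanged if we reverse time and exchange $a$ with $f$. Each argument below for regressions therefore has a *mirror* version for representers.

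We repeatedly use the following consequence of Bernstein's inequality.

**(T)** Let $r\ge\sqrt{\log n/n}$. Given $\exp(O(nr^2))$ functions of $Z$ with second moments $O(v^2)$, their sample means after truncation at $\pm v/r$ estimate all their expectations within $O(vr)$.

Indeed, the truncation bias and both terms of Bernstein's bound are $O(vr)$.

The next lemma is the finite class form of the analysis in [5]. The mirror of its loss is their recursive Riesz loss.

**Lemma 1.** *Let $\hat f_{t+1}$ be fixed and bounded by a constant. Let $\hat f_t$ minimize $\mathbb E_n[D_tf(S_t)^2-2D_tf(S_t)\hat f_{t+1}(S_{t+1})]$ over a subset of $\mathcal F_t$ containing $f_t$. Then*

$$\|\tilde f_t\|^2\lesssim\beta_t^2+|K_t(\tilde f_t,\tilde f_{t+1})|.\tag{4}$$

*If $\|\tilde f_t\|\lesssim r$ for a known $r\ge\beta_t$, one can also compute a further subset that contains $f_t$ and lies within $O(r)$ of $\hat f_t$.*

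**Proof.** For $g=f-f_t$, the difference between the losses at $f$ and at $f_t$ has mean $\|g\|^2-2K_t(g,\tilde f_{t+1})$ and is bounded by $C|g(S_t)|$. By Bernstein's inequality, its sample mean is within $\frac12\|g\|^2+C\beta_t^2$ of its mean, for all $f$ at once. The sample mean is nonpositive at $\hat f_t$, which gives (4).

Likewise, on a fresh fold the squared empirical norm of every $f-\hat f_t$ is within $\frac12\|f-\hat f_t\|^2+C\beta_t^2$ of its mean. Keep those $f$ for which it is at most $C'r^2$, with $C'$ large. ∎

We call the second step *localization at radius $r$*. Since $|K_t(g,h)|\lesssim\|g\|\|h\|$, iterating (4) and its mirror yields

$$\|\tilde f_t\|\lesssim\max_{t'\ge t}\beta_{t'},\qquad\|\tilde a_t\|\lesssim\max_{t'\le t}\alpha_{t'}.\tag{5}$$

Together with (3), this gives (1).

## 4 Stagewise Debiasing via Bounded Weights

When the regression class is the simpler one, the representer need not be estimated. It suffices to match its inner products with the possible regression errors, as in balancing [10]. We find such weights by multiplicative weights and averaging, following [7, 9].

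**Lemma 2.** *Fix a period, a constant $C_0\ge1$, $\gamma\in(0,1]$ and $r\in[\sqrt{\log n/n},1]$. Let $\mathcal G$ consist of at most $e^{C_0nr^2}$ functions with $\|g\|_\infty\le C_0$ and $\|g\|\le C_0r$. Suppose we are given numbers $\ell(g)$ such that, for some unknown $h^*$,*

$$\|h^*\|_\infty\le C_0,\qquad\|h^*\|\le C_0\gamma,\qquad\max_{g\in\mathcal G}|\ell(g)-\langle h^*,g\rangle|\le C_0r^2.$$

*One can compute $h$ with $\|h\|_\infty\le C_0$ such that, with probability at least $1-e^{-C_0nr^2}$,*

$$\|h\|\lesssim\gamma,\qquad\max_{g\in\mathcal G}|\langle h-h^*,g\rangle|\lesssim r^2.$$

*The implied constants may depend on $C_0$.*

**Proof.** Enlarge the family by adding each $-g$ with target $-\ell(g)$, and the zero function with target $0$. Process the observations of the fold in order. At step $i$, let $g_i$ be the average of the family with weights proportional to $\exp\{\sum_{k<i}\xi_k(g)\}$. Let $h_i$ be $\Lambda g_i$ clipped to $[-C_0,C_0]$, where $\Lambda=\gamma^2/r^2$. Then set

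$$\xi_i(g)=\ell(g)-D_t\,h_i(S_t)g(S_t),\quad\text{evaluated at observation }i.$$

These variables are bounded, and their conditional second moments given the past are $O(r^2)$.

Pointwise, $h_i$ maximizes $y\mapsto yg_i-y^2/(2\Lambda)$ on $[-C_0,C_0]$. Therefore

$$\langle h^*-h_i,g_i\rangle\le\frac{\|h^*\|^2-\|h_i\|^2}{2\Lambda}\le Cr^2-\frac{\|h_i\|^2}{2\Lambda}.$$

Put $\Phi_i=\sum_g\exp\{\sum_{k\le i}\xi_k(g)\}$. Since $e^\xi\le1+\xi+C\xi^2$ for bounded $\xi$,

$$\mathbb E[\Phi_i/\Phi_{i-1}\mid\text{past}]\le1+\langle h^*-h_i,g_i\rangle+Cr^2\le\exp\Big\{C'r^2-\frac{\|h_i\|^2}{2\Lambda}\Big\}.$$

Apply Markov's inequality to the resulting supermartingale, noting that $\log\Phi_0\lesssim nr^2$. Except with probability $\frac12e^{-C_0nr^2}$,

$$\sum_i\xi_i(g)+\sum_i\frac{\|h_i\|^2}{2\Lambda}\lesssim nr^2\quad\text{for all }g.\tag{6}$$

Let $h$ be the average of the $h_i$. Taking $g=0$ in (6) gives $\|h\|^2\lesssim\gamma^2$.

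For each $g$, the process $\exp\{\sum_{k\le i}(\mathbb E[\xi_k(g)\mid\text{past}]-\xi_k(g))-Cir^2\}$ is also a supermartingale. A union bound, with the same failure probability, lets us replace each $\xi_i(g)$ in (6) by its conditional mean. Thus $\ell(g)-\langle h,g\rangle\lesssim r^2$ for all $g$. Symmetry of the family gives the two-sided bound. ∎

Using these weights in place of the more complex nuisances improves on (1).

**Theorem 3.** *Under Assumptions 1 and 2, a stagewise procedure with $O(n\log n)$ bits has error $O(n^{-1/2}+\Delta^2)$.*

**Proof.** Let $j+1$ be the first period with $\alpha_{j+1}>\Delta$, and let $j=M$ if there is none. Then $\alpha_t\le\Delta$ for $t\le j$, and the definition of $\Delta$ forces $\beta_t\le\Delta$ for $t>j$. By (5), loss minimization gives $\hat a_1,\dots,\hat a_j$ and $\hat f_{j+1},\dots,\hat f_M$ with errors $O(\Delta)$. Localize these classes at radius $\Delta$.

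For $t=j+1,\dots,M$ in turn, learner $t$ forms the differences $g=f-\hat f_t$ over its localized class. By (T) it estimates every $K_{t-1}(\hat a_{t-1},g)$ within $O(\Delta^2)$. It then obtains $\hat a_t$ from Lemma 2, with $r=\Delta$, $\gamma=1$ and $h^*=K_{t-1}^*\hat a_{t-1}$. Since $-\tilde f_t$ is one of the differences, (2) gives

$$U_t:=K_{t-1}(\tilde a_{t-1},\tilde f_t)-\langle\tilde a_t,\tilde f_t\rangle_t=\langle h^*-\hat a_t,\tilde f_t\rangle_t=O(\Delta^2).$$

For $t=j,\dots,1$, the mirror construction gives a bounded $\hat f_t$ with

$$U_t:=K_t(\tilde a_t,\tilde f_{t+1})-\langle\tilde a_t,\tilde f_t\rangle_t=O(\Delta^2).$$

The bias (3) equals $\sum_tU_t-K_j(\tilde a_j,\tilde f_{j+1})$, which is $O(\Delta^2)$. The moment is bounded, so Chebyshev's inequality proves the error bound for $\hat\theta=\mathbb E_n[m(Z;\hat f,\hat a)]$.

The learners need one another's fitted functions only at the sample points. Rounding each function to multiples of $1/n$ changes the bounds by $O(1/n)$, and allows its values to be posted in $O(n\log n)$ bits. ∎

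## 5 Lower Bound via Hidden Signs

Fix periods $i\le j$. We construct a controlled Markov chain in which an error in $a_i$ and an error in $f_j$ shift $\theta$ by their product, while no single learner can see either. Mixing over hidden perturbations is a classical device [15]. The additional task here is to hide them from the learners between $i$ and $j$, whose classes may be much smaller.

### 5.1 Construction

Let $\Omega=\{\pm1\}^{(M+2)n}$, and let $\chi_1,\dots,\chi_p$ be its $p=|\Omega|-1$ nonconstant parity functions. They are orthonormal and have mean zero under the uniform law. All state densities below are relative to uniform laws. Treatments are binary and $\tau=(1,\dots,1)$.

For $i\le t\le j$, the state $S_t$ contains $W_t\in\Omega$. For $i<t\le j$ it also contains a sign $V_t$. If $i<j$, then $S_j$ contains a further component $W_*\in\Omega$. The parameters are

$$\sigma\in\{\pm1\},\qquad\epsilon\in[0,\tfrac14],\qquad\lambda\in[0,\tfrac1{10}],$$

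and a vector $k$ with one index in $\{1,\dots,p\}$ for each $W$. The *hidden signs* are $x_t=\chi_{k_t}(W_t)$ and $z=x_*=\chi_{k_*}(W_*)$. The law $P_{\sigma,k}$ is as follows.

**Period $i$.** The state has density $1+\epsilon x_i$, and $\pi_i=1/\{2(1+\epsilon x_i)\}$. We use the shorthand $V_i=\sigma\epsilon x_i$.

**Periods $i<t<j$.** Here $\pi_t=1/2$, and the transition density is

$$q_t=1+\lambda D_{t-1}(V_{t-1}V_t+x_{t-1}x_t).$$

**Period $j>i$.** Put $u=x_j(1-4z)$ and $\nu=\lambda^{j-i-1}\epsilon$. Here $\pi_j=(1+z/4)/2$, and the transition density is

$$q_j=\begin{cases}1+\lambda V_{j-1}V_j+\lambda(x_{j-1}-\nu)u,&D_{j-1}=1,\\ 1-z/2+\lambda\nu u,&D_{j-1}=0.\end{cases}$$

**Outcome.** $Y$ is a sign with conditional mean $D_jf_j$ given the trajectory through period $j$. Here $f_j=(V_j-\sigma\epsilon x_j)/2$ if $i<j$, and $f_j=\sigma\epsilon x_j/2$ if $i=j$.

**Other periods.** States before $i$ are constant, states after $j$ equal $Y$, and treatments are fair coins.

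Each treatment depends only on the current state, so the identification assumptions of [5] hold. Let $O$ collect the treatments, $V_{i+1},\dots,V_j$ and $Y$. For a set $A$ of hidden signs, put $\eta_A=\mathbb E[\prod_{t\in A}x_t\mid O]$.

**Lemma 4.** *$P_{\sigma,k}$ satisfies Assumptions 1 and 3, and its nuisance functions are bounded by 3. Moreover:*

*(i) $\theta=\sigma\lambda^{j-i}\epsilon^2/2$.*

*(ii) The functions $a_t,f_t$ depend on $k$ only through $k_t$, and not at all if $t\notin[i,j]$. If $i<j$, then $f_i$ and $a_j$ do not depend on $k$.*

*(iii) The law of $O$ does not depend on $(\sigma,k)$, and $\eta_{\{t\}}=0$ for $i<t<j$. Also $|\eta_{\{i\}}|+|\eta_{\{j\}}|\lesssim\epsilon$ and $|\eta_{\{i,j\}}|\lesssim\epsilon+\lambda$.*

**Proof.** By (2), $a_t$ is the density with respect to $\mu_t$ of the law of $S_t$ when everyone is treated. The measure $\mu_i$ has density $1/2$, so $a_i=2(1+\epsilon x_i)$.

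Suppose $i<j$. By induction, $S_t$ is uniform for $i<t<j$. The state $S_j$ has density $1-z/4$, so $\mu_j$ has constant density $15/32$. Running the treated transitions forward gives

$$a_t=2\{1+\lambda^{t-i}(\epsilon x_t+\sigma\epsilon^2V_t)\}\quad(i<t<j),\qquad a_j=\tfrac{32}{15}(1+\sigma\lambda^{j-i}\epsilon^2V_j).$$

The term in $u$ disappears because $x_{j-1}$ has mean $\nu$ when everyone is treated. Now $\theta=\langle a_j,f_j\rangle_j$ gives (i), including when $i=j$. Running the transitions backward gives

$$f_t=\theta+\tfrac12\lambda^{j-t}(V_t-\sigma\epsilon x_t)\quad(i\le t<j),$$

and in particular $f_i=\theta$ when $i<j$. Since $\int f_j\,d\mu_j=0$, the sign $Y$ is fair. Hence $(a_t,f_t)=(2(1+\theta S_t),S_t)$ for $t>j$, while $(a_t,f_t)=(2,\theta)$ for $t<i$. This proves (ii) and the bound by 3.

All propensities are at least $3/8$. The densities $q_t$ lie in $[1/4,7/4]$, and all marginal state densities are at least $3/4$. Transitions into a fair sign have density ratio at most 2. So Assumptions 1 and 3 hold.

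For (iii), first let $i<j$. The joint mass function of $O$ and the hidden signs does not involve $k$. It is a constant times

$$\{1+2\epsilon(1-D_i)x_i\}\prod_{t=i+1}^jq_t\cdot\Psi,\qquad\Psi=\{1+(2D_j-1)z/4\}(1+D_jYf_j).\tag{7}$$

The average of $u\Psi$ over $(x_j,z)$ is zero. If $D_j=0$, this is because $\Psi$ is free of $x_j$. If $D_j=1$, it is because $(1-4z)(1+z/4)$ has mean zero. Averaging (7) over $(x_j,z)$ therefore deletes the terms in $u$ and replaces $f_j$ by $V_j/2$.

Next average over $x_i$. If $D_i=0$, it appears only in the first factor. If $D_i=1$, it appears only in $q_{i+1}$, and linearly. So this average deletes all terms in $x_i$ or $V_i$.

What remains is free of $\sigma$. It involves the signs $x_t$, $i<t<j$, only through products of two of them, so it is unchanged when they are all flipped. This proves the first two claims of (iii). If $i=j$, then $x_i$ is fair given $D_i=1$, so $O$ consists of independent fair coins for either $\sigma$.

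Finally, in both cases the masses are polynomials in $(\epsilon,\lambda)$ that are bounded away from zero. Thus each $\eta_A$ is Lipschitz in $(\epsilon,\lambda)$. At $\epsilon=0$, the mass is unchanged by flipping all of $x_i,\dots,x_j$, so $\eta_{\{i\}}=\eta_{\{j\}}=0$. At $\epsilon=\lambda=0$ it is free of $x_i$, so $\eta_{\{i,j\}}=0$. ∎

Let $Q$ be the law under which $O$ has this common distribution and the $W$'s are uniform, mutually independent and independent of $O$. Then $dP_{\sigma,k}/dQ=\sum_A\eta_A\prod_{t\in A}x_t$. For fixed $\sigma$, let $L_k$ be the likelihood ratio of the whole sample. Orthonormality gives

$$\mathbb E_Q[L_kL_{k'}]=\Big(\sum_{A\subseteq\{t:\,k_t=k_t'\}}\mathbb E\,\eta_A^2\Big)^n\le2^{(M+1)n}=o(p).\tag{8}$$

### 5.2 Application to Stagewise Procedures

We now hide each $k_t$ in a random list known only to learner $t$. The proof uses the rectangle property and the direct sum argument of information complexity [2]. See [6] for a related use of communication limits in detecting correlations.

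**Theorem 5 (Main Theorem).** *There is a constant $C$ such that, whenever $Cn\log n\le b\le\exp(n\delta_{\min}^2/2)$,*

$$R_n(b)\asymp n^{-1/2}+\max_{t\le t'}\min(\alpha_t,\beta_{t'})^2.$$

*The same holds if Assumption 3 is dropped.*

**Proof.** The upper bound is Theorem 3. The lower bound $n^{-1/2}$ follows from Le Cam's two-point method, with constant states, fair treatments and a sign $Y$ of mean $\pm c/\sqrt n$.

Choose $i\le j$ attaining $\Delta$. Take $\lambda=1/10$ and $\epsilon=c\Delta$, for a small constant $c$. Put

$$N_i=N_j=\lfloor e^{n\Delta^2}/2\rfloor,\qquad N_t=\lfloor e^{n\delta_{\min}^2}/2\rfloor\quad(i<t<j).$$

For each $t\in[i,j]$, independently draw a list of $N_t$ independent uniform indices. Each class consists of the functions that its nuisance can equal when $\sigma=\pm1$ and $k_t$ runs through the list. By Lemma 4(ii), these classes have the sizes required by Assumption 2.

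Pick each $k_t$ from a uniform position in its list, and pick $k_*$ uniformly from all indices. Under $\mathbb P_\sigma$, the data are then drawn from $P_{\sigma,k}$. Under $\mathbb Q$, they are drawn from $Q$, independently of everything else. Let $\mathcal U$ denote the final public information. We show that its laws under $\mathbb P_\sigma$ and $\mathbb Q$ are within $o(1)$ in total variation.

Given the data and the seed, the tuples of lists that produce a given transcript form a product set. Hence, under $\mathbb Q$, the indices are independent given $\mathcal U$. Let $\phi_t$ be the conditional density of $k_t$ relative to the uniform law, and note that $\phi_*=1$. Write $\operatorname{Av}$ for uniform averaging over indices.

The entries of list $t$ are independent of one another, of the data and of the seed. So their mutual informations with $\mathcal U$ sum to at most $b\log2$. Convexity of relative entropy then gives $\mathbb E_{\mathbb Q}\operatorname{Av}[\phi_t\log\phi_t]\le b/N_t$. Since $(1-y)_+^2\le2(y\log y-y+1)$ for $y\ge0$,

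$$\mathbb E_{\mathbb Q}\operatorname{Av}\,(1-\phi_t)_+^2\le2b/N_t.\tag{9}$$

The likelihood ratio of $\mathcal U$ is $\operatorname{Av}[L_k\prod_t\phi_t(k_t)]$. Let $\bar L=\operatorname{Av}L_k$, and let $\bar L_t(k_t)$ be the average of $L_k$ over all indices except $k_t$. Using $1-\prod_t\phi_t\le\sum_t(1-\phi_t)_+$, then Cauchy–Schwarz and (9), we bound the total variation distance:

$$\begin{aligned}\mathbb E_{\mathbb Q}\Big(1-\operatorname{Av}\Big[L_k\prod_t\phi_t\Big]\Big)_+&\le\mathbb E_{\mathbb Q}|1-\bar L|+\sum_{t=i}^j\mathbb E_{\mathbb Q}\operatorname{Av}[\bar L_t(1-\phi_t)_+]\\&\le\mathbb E_{\mathbb Q}|1-\bar L|+\sum_{t=i}^j\Big(\frac{2b}{N_t}\,\mathbb E_{\mathbb Q}\operatorname{Av}\bar L_t^2\Big)^{1/2}.\end{aligned}\tag{10}$$

Only one index at a time appears on the right. The strong correlation between consecutive hidden signs has dropped out.

Two independent uniform indices coincide with probability $1/p$. So (8) gives

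$$\mathbb E_{\mathbb Q}\bar L^2=1+o(1),\qquad\mathbb E_{\mathbb Q}\operatorname{Av}\bar L_t^2\le(1+\mathbb E\,\eta_{\{t\}}^2)^n+o(1).$$

The first term of (10) is therefore $o(1)$. For $i<t<j$, Lemma 4(iii) shows that the summand is $O(e^{-n\delta_{\min}^2/4})$. For $t\in\{i,j\}$, choose $c$ so that $(1+\mathbb E\eta_{\{t\}}^2)^n\le e^{n\Delta^2/4}$. The summand is then $O(e^{-n\Delta^2/8})$. All of these terms vanish, because $n\delta_{\min}^2\ge4\log n$.

Neither $\mathbb Q$ nor the classes depend on $\sigma$, so the laws of $\mathcal U$ under $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are within $o(1)$. A procedure with error below $\lambda^{j-i}\epsilon^2/2$ would recover $\sigma$ with probability at least $3/4$ under both, which is impossible. Hence $R_n(b)\gtrsim\Delta^2$. ∎

**Remark 1 (Arbitrary losses).** Every function in these classes has an $O(n)$-bit description. The lower bound therefore covers any algorithm that accesses the classes through at most $c\exp(n\delta_{\min}^2/2)/n$ minimization calls, each involving the classes of a single period. The losses may be arbitrary, and may depend on all the data and all earlier answers. Changing the Riesz loss or iterating the forward and backward passes does not evade the bound.

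## 6 Extension: Joint Use of the Classes

We now let the estimator see all the classes. Under Assumptions 1 and 3, the operator $K_t$, $1\le t<M$, has a kernel between $0$ and $B^3$ with respect to $\mu_t\otimes\mu_{t+1}$. Consequently,

$$K_t(g^2,h^2)\lesssim\|g\|^2\|h\|^2,\qquad\|K_t^*g\|_\infty\lesssim\|g\|,\qquad\|K_t\|_{\mathrm{HS}}\lesssim1,\tag{11}$$

where HS denotes the Hilbert–Schmidt norm. The mirror statements hold as well. Put

$$\kappa=\max(\delta,n^{-1/6}),\qquad\omega=\delta\kappa^2\le\delta^3+n^{-1/2}.$$

### 6.1 Estimation of Inherited Errors

The error passed from one period to the next has size $\delta$. The next lemma estimates it to accuracy $\kappa^2$, along exponentially many directions at once.

**Lemma 6.** *Suppose that for every $t$ we have a set $\mathcal F_t^0\subseteq\mathcal F_t$ of diameter $O(\delta)$, containing $f_t$ and a known function $\hat f_t$. Let $\mathcal G$ consist of $\exp(O(n\delta^2))$ functions of $S_t$ with $\|g\|\lesssim1$. Then one can estimate $K_t(g,f_{t+1}-\hat f_{t+1})$ within $O(\kappa^2)$, simultaneously for all $g\in\mathcal G$.*

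**Proof.** We use backward induction. For $t=M$ the target is zero. For $t<M$, let $\mathcal E=\mathcal F_{t+1}^0-\hat f_{t+1}$. By (11) and (T), we obtain numbers

$$\ell_g(e)=K_t(g,e)+O(\delta^2),\qquad g\in\mathcal G,\ e\in\mathcal E.$$

Choose a maximal set $\mathcal G'\subseteq\mathcal G$ whose vectors $\ell_g$ are $C_1\kappa\delta$-separated in the maximum norm. If $C_1$ is large, the functions $K_t^*g$, $g\in\mathcal G'$, are $\kappa$-separated in $L^2(\mu_{t+1})$.

Sudakov's inequality [17] states that for $N$ points of a Hilbert space that are $\kappa$-separated, $\kappa\sqrt{\log N}$ is at most a constant times the expected maximum of the canonical Gaussian process over them. Here that expectation is $O(\|K_t\|_{\mathrm{HS}})$. Thus $\log|\mathcal G'|\lesssim\kappa^{-2}\le n^{1/3}$.

For each $g'\in\mathcal G'$, apply Lemma 2 to the family $\mathcal E$, with targets $\ell_{g'}$, $h^*=K_t^*g'$, $r=\delta$ and $\gamma=1$. One fold serves for all $g'$, by a union bound with $C_0$ large. By maximality of $\mathcal G'$, each $g\in\mathcal G$ is then assigned one of $|\mathcal G'|$ bounded functions $h$ such that

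$$\max_{e\in\mathcal E}|K_t(g,e)-\langle h,e\rangle_{t+1}|\lesssim\kappa\delta\le\kappa^2.$$

This applies to $e=f_{t+1}-\hat f_{t+1}$, for which (2) gives

$$\langle h,e\rangle_{t+1}=\big[K_{t+1}(h,\hat f_{t+2})-\langle h,\hat f_{t+1}\rangle_{t+1}\big]+K_{t+1}(h,f_{t+2}-\hat f_{t+2}).\tag{12}$$

The bracket is the mean of a known bounded function. Since $\log|\mathcal G'|\lesssim n^{1/3}$, (T) estimates all the brackets within $O(n^{-1/3})=O(\kappa^2)$. The induction hypothesis handles the last term. ∎

### 6.2 Application to Dynamic Effects

We use Lemma 6 to screen the classes and then rerun the algorithm of [5]. We finish by estimating the remaining bias, in the spirit of higher-order corrections [14].

**Theorem 7.** *Under Assumptions 1–3,*

$$n^{-1/2}+\Delta_0^2+\Delta_1^3\ \lesssim\ R_n\ \lesssim\ n^{-1/2}+\Delta_0^2+\delta^3.$$

*More precisely, there is an estimator such that, with probability $1-O(1/n)$,*

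$$\Big|\hat\theta-\frac1n\sum_{l=1}^nm(Z_l;f,a)\Big|\lesssim\Delta_0^2+\omega.\tag{13}$$

**Proof.** *Step 1: Localize.* By (5) and Lemma 1, we obtain sets $\mathcal F_t^0\ni f_t$ and $\mathcal A_t^0\ni a_t$ of diameter $O(\delta)$. Let $\mathcal G_t$ consist of all differences of two elements of $\mathcal F_t^0$ and all differences of two elements of $\mathcal A_t^0$.

*Step 2: Screen.* For $1\le t<M$, apply Lemma 6 to $\mathcal G_t/\delta$. This estimates $K_t(g,f_{t+1}-\hat f_{t+1})$ within $O(\omega)$ for all $g\in\mathcal G_t$. By (11) and (T), we can also estimate $K_t(g,f-\hat f_{t+1})$ within $O(\delta^3)$ for all $g\in\mathcal G_t$ and $f\in\mathcal F_{t+1}^0$.

Keep those $f$ for which the two estimates agree within $C\omega$ for every $g$, and screen the representers by the mirror rule. Leave $\mathcal F_1^0$ and $\mathcal A_M^0$ unchanged. For $C$ large, the screened classes $\mathcal F_t^1,\mathcal A_t^1$ contain the truth and satisfy

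$$\begin{aligned}|K_t(g,f-f_{t+1})|&\lesssim\omega&&(g\in\mathcal G_t,\ f\in\mathcal F_{t+1}^1),\\|K_t(a-a_t,g)|&\lesssim\omega&&(a\in\mathcal A_t^1,\ g\in\mathcal G_{t+1}).\end{aligned}\tag{14}$$

*Step 3: Refit.* Repeat the nested loss minimization over the screened classes. From now on, hats and tildes refer to these new estimates. By (4) and (14),

$$\|\tilde f_t\|^2\lesssim\beta_t^2+\omega,\qquad\|\tilde a_t\|^2\lesssim\alpha_t^2+\omega.$$

Both errors also remain $O(\delta)$. By (14), the bias (3) equals $-\sum_tc_t+O(\omega)$, where $c_t=\langle\tilde a_t,\tilde f_t\rangle_t$.

*Step 4: Estimate $c_t$.* By the mirror symmetry, we may assume $\beta_t\le\alpha_t$. Put $r^2=\max(\beta_t^2,\omega)$. Localize $\mathcal F_t^1$ at radius $r$, and let $\mathcal E\subseteq\mathcal G_t$ be the resulting differences $f-\hat f_t$. For $h^*=a_t-\hat a_t$ and $e\in\mathcal E$, (2) and (14) give

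$$\langle h^*,e\rangle_t=K_{t-1}(\hat a_{t-1},e)-\langle\hat a_t,e\rangle_t+O(\omega).$$

So (T) estimates all these inner products within $O(r^2)$. Lemma 2 with $\gamma=\delta$ yields $h$ with

$$\|h\|\lesssim\delta,\qquad\langle h,f_t-\hat f_t\rangle_t=c_t+O(r^2).$$

Decompose this inner product as in (12), with $t$ in place of $t+1$. By (T), the bracket can be estimated within $O(\delta\sqrt{\log n/n})=O(\omega)$. Lemma 6, applied to $h/\delta$, estimates the last term within $O(\omega)$. We obtain $\hat c_t=c_t+O(\Delta_0^2+\omega)$.

*Step 5: Combine.* On a last fold, compute $\mathbb E_n[m(Z;\hat f,\hat a)]+\sum_t\hat c_t$. The variable $m(Z;\hat f,\hat a)-m(Z;f,a)$ is bounded and has second moment $O(\delta^2)$. By Bernstein's inequality, its sample mean is within $O(\omega)$ of its mean. The estimate is therefore within $O(\Delta_0^2+\omega)$ of $\mathbb E_n[m(Z;f,a)]$. Averaging over cyclic rotations of the folds gives (13), and Chebyshev's inequality gives the upper bound on $R_n$.

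*Lower bound.* The term $n^{-1/2}$ is obtained as in Theorem 5. For $d\in\{0,1\}$, choose $i$ and $j=i+d$ attaining $\Delta_d$. Use the construction of Section 5.1 with $\epsilon=\lambda=c\Delta_d$. Build the classes from the fixed list $\{1,\dots,N\}$, where $N=\lfloor e^{n\Delta_d^2}/2\rfloor$.

Draw each $k_t$, $t\in\{i,j\}$, independently and uniformly from this list, and draw $k_*$ uniformly from all indices. By (8) and Lemma 4(iii), for either $\sigma$ the $\chi^2$ divergence of the resulting mixture from $Q^n$ is at most

$$o(1)+\frac2N\exp\{Cn(\epsilon^2+\lambda^2)\}.$$

This is $o(1)$ for small $c$. So no procedure recovers $\sigma$ with probability $3/4$ under both mixtures, and Lemma 4(i) gives $R_n\gtrsim\Delta_d^{2+d}$. ∎

### 6.3 Application: One Simple Nuisance per Period

Let $\rho\le\delta$, and suppose that $\{\alpha_t,\beta_t\}=\{\rho,\delta\}$ in every period. Call an arrangement *ordered* if, for some $0\le j\le M$, the radius $\rho$ is assigned to $a_1,\dots,a_j$ and $f_{j+1},\dots,f_M$. Of the $2^M$ arrangements, $M+1$ are ordered.

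**Corollary 8.** *Under Assumptions 1–3, with $b$ as in Theorem 5, the rates are $n^{-1/2}$ plus the following terms.*

| Arrangement | Bound (1) | Optimal stagewise | Optimal overall |
|---|---|---|---|
| Ordered | $\rho\delta$ | $\rho^2$ | $\rho^2$ |
| Not ordered | $\delta^2$ | $\delta^2$ | $\rho^2+\delta^3$ |

**Proof.** In every arrangement, $\Delta_0=\rho$. In an ordered one, each pair $t\le t'$ has $t\le j$ or $t'>j$, so $\Delta=\rho$. In any other, some $t$ has $\alpha_t=\beta_{t+1}=\delta$, so $\Delta=\Delta_1=\delta$. Apply Theorems 5 and 7, together with $R_n\le R_n(b)$. ∎

The algorithm of [5] is thus rate-optimal among stagewise methods in all $2^M-M-1$ unordered arrangements. For $\rho=n^{-1/4}$ and $\delta=n^{-1/6}$, that optimum is $n^{-1/3}$, whereas joint use of the classes attains $n^{-1/2}$. The counts $M+1$ and $2^M$ are familiar from robustness to misspecification [13, 16]. Here every model is correct, and the two counts are separated by communication.

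## 7 Inference

The joint estimator has the same limiting variance $v^2=\operatorname{Var}\,m(Z;f,a)$ as the estimator of [5]. Let $\hat v^2$ be the sample variance of $m(Z;\hat f,\hat a)$ on the last fold of one rotation.

**Corollary 9.** *Suppose Assumptions 1–3 hold, $v^2$ is bounded away from zero, and for every $t$,*

$$\min(\alpha_t,\beta_t)=o(n^{-1/4}),\qquad\max(\alpha_t,\beta_t)=o(n^{-1/6}).$$

*Then the estimator of Theorem 7 satisfies $\sqrt n(\hat\theta-\theta)/\hat v\to\mathcal N(0,1)$ in distribution.*

**Proof.** Here $\Delta_0^2$ and $\omega=\delta n^{-1/3}$ are $o(n^{-1/2})$, so the remainder in (13) is negligible. The summands in (13) are bounded and have mean $\theta$, so Lindeberg's central limit theorem applies. Finally, $m(Z;\hat f,\hat a)$ is bounded and within $O(\delta)$ of $m(Z;f,a)$ in $L^2$. Hence $\hat v^2-v^2\to0$ in probability. ∎
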